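# Recurrent Last-Iterate Errors Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In dimension $d$, the last iterate of subgradient descent with the standard decreasing steps has error $O(d/\sqrt n)$ on bounded Lipschitz convex problems and $O(d/n)$ under strong convexity. Earlier examples with error linear in $d$ use a stretch of constant steps and time one excursion to the stopping horizon. We show that such errors can recur forever on a single problem, from every initial point. For each odd $d$ and each $\varepsilon\in(0,1)$, we construct a one-Lipschitz maximum of $d+1$ linear functions on which the error is at least $(1-\varepsilon)(d+3)\eta_n/4$ infinitely often. The oracle may return the gradient of any active piece. The steps may be any positive sequence that is nonincreasing and nonsummable, or that satisfies $\eta_{n+1}/\eta_n\to1$. In the second case, the gaps between bad horizons are eventually at most $e^{O_\varepsilon(d)}$. The conclusion holds on an open set of max-affine objectives and, for vanishing steps, survives projection onto a ball and quadratic regularization. Hence the factor $d$ cannot be reduced for the exact power-law schedules, even with a freely chosen initialization and an arbitrarily long burn-in.

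## 1 Introduction

With steps $\eta_t\asymp t^{-1/2}$, or $\eta_t\asymp t^{-1}$ under strong convexity, the last iterate of subgradient descent can miss the optimal rate by a factor $\log n$ (Shamir and Zhang, 2013; Harvey et al., 2019). Koren and Segal (2020) asked what happens in fixed dimension. Beretta et al. (2026) answered this for constant steps. Dewasurendra (2026) extended their geometric argument to arbitrary steps and obtained the anytime bounds

$$\frac{(4d+2)DL}{\sqrt n}\qquad\text{and}\qquad\frac{(6d+3)L^2}{\mu n}$$

for $\eta_t=D/(L\sqrt t)$ and $\eta_t=1/(\mu t)$. That paper asks whether the factor $d$ can be lowered toward the $\log d$ lower bound of Liu and Lu (2021).

An anytime guarantee concerns one infinite run, which raises a further question. The linear lower bound of Beretta et al. follows a prescribed finite trajectory. Dewasurendra places that trajectory on a plateau of a staircase schedule and keeps the method at the minimizer until just before the horizon. Neither example excludes the possibility that errors of order $d\eta_n$ are transient, or that a random initialization avoids them.

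We exclude both possibilities. The objective is fixed first. The initial point and the steps are chosen afterward, possibly with full knowledge of the objective.

**Contributions.** For each odd $d$ we construct a one-Lipschitz maximum $f$ of $d+1$ linear functions on $\mathbb R^d$. Suppose the oracle returns gradients of active pieces, and the steps are nonincreasing and nonsummable or have consecutive ratios tending to one. Then every run satisfies

$$\limsup_{n\to\infty}\frac{f(x_n)-f^*}{\eta_n}\ge(1-\varepsilon)\frac{d+3}{4}.\tag{1}$$

This follows from a theorem about arbitrary windows of nearly constant steps, which also gives the following.

- When consecutive step ratios tend to one, the error is at least $(1-\varepsilon)j\eta_n/2$ on a set of horizons of lower density at least $Q^{-j}$, for every integer $1\le j\le(d+3)/2$. Here $Q$ depends only on $\varepsilon$.
- The conclusion tolerates small changes of the slopes, arbitrary intercepts, and small oracle errors.
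- The two upper bounds above, and the corresponding bound for $\eta_t=2/\{\mu(t+1)\}$, are attained infinitely often up to a universal constant, on fixed problems and from every initial point.

Some restriction on the oracle is necessary, since a run can rest at the minimizer by selecting the zero subgradient. Some restriction on the steps is also necessary, since Polyak's rule enforces $f(x_n)-f^*\le\eta_n$ on one-Lipschitz objectives.

## 2 Setting

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed, and convex. Our objectives have the form $f=\max_{0\le i\le d}\phi_i$, where each $\phi_i$ is convex and continuously differentiable on $\mathbb R^d$. Write $f^*=\min_{\mathcal X}f$. A *run* is a sequence with $x_1\in\mathcal X$ and

$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad g_t=\nabla\phi_{i_t}(x_t),\qquad \phi_{i_t}(x_t)=f(x_t).\tag{2}$$

The steps $\eta_t>0$ and the choices among tied indices are arbitrary and may depend on the past.

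In the basic case, (2) is no restriction for almost every start. Suppose $\mathcal X=\mathbb R^d$, the pieces are affine with distinct slopes, and the steps are predetermined. Up to the first tie, $x_t-x_1$ belongs to a finite set that depends only on $t$. Ties therefore occur only when $x_1$ lies in a countable union of hyperplanes. From every other start, the subgradient is unique at every iterate.

A *window of length $N$* is a set $I=\{s,\dots,s+N-1\}$. It is *$\delta$-flat* if

$$|\eta_t/\eta_s-1|\le\delta\qquad\text{for every }t\in I.$$

## 3 A Recursive Construction

**Theorem 1 (Large errors in every flat window).** *For each $\varepsilon\in(0,1)$ there is $Q>1$ with the following property. For each odd $d$ there are an integer $1\le N\le Q^d$ and vectors $b_0,\dots,b_d$ in the open unit ball of $\mathbb R^d$ such that*

$$f(x)=\max_{0\le i\le d}\langle b_i,x\rangle$$

*has the origin as its unique minimizer. Every run on $\mathcal X=\mathbb R^d$, every $Q^{-d}$-flat window $I$ of length $N$, and every integer $1\le j\le(d+3)/2$ satisfy*

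$$\#\Big\{t\in I:\ f(x_t)-f^*\ge(1-\varepsilon)\frac j2\,\eta_t\Big\}\ge Q^{-j}N.\tag{3}$$

*In particular, some $t\in I$ has $f(x_t)-f^*\ge(1-\varepsilon)(d+3)\eta_t/4$.*

For even $d$, appending an unused coordinate gives the last conclusion with $d+2$ in place of $d+3$. We prove the theorem in the following stable form.

**Theorem 2 (Stability).** *The choices in Theorem 1 can be made so that the following holds. Let $f=\max_i\phi_i$ and $\mathcal X$ be as in Section 2. Suppose that $\phi_0(x^*)=\dots=\phi_d(x^*)$ for some point $x^*$, and that for some $R\in(0,\infty]$,*

$$\|x-x^*\|\le R\quad\Longrightarrow\quad x\in\mathcal X\ \text{ and }\ \max_i\|\nabla\phi_i(x)-b_i\|\le Q^{-d}.\tag{4}$$

*Then $x^*$ is the unique minimizer, and (3) holds for every run and every $Q^{-d}$-flat window of length $N$ whose first step is at most $R/(3N)$. This remains true if each $g_t$ is perturbed by an arbitrary vector of norm at most $Q^{-d}$.*

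### The objective

Fix $\theta\le\min\{1/100,\varepsilon/21\}$ such that $1/\theta$ is a positive even integer. For $k\ge0$, put

$$\sigma_k=\theta^{3k},\qquad\beta_k=\theta^{6k+4},\qquad K_k=2\theta^{-3k-1},\qquad T_k=2\theta^{-6k-4}.$$

Define the *clock* $c_k(w)=|w|+\beta_kw$ on $\mathbb R$. Let $h_0=c_0$. For $k\ge1$, define $h_k$ on $\mathbb R^{2k+1}=\mathbb R^{2k-1}\times\mathbb R\times\mathbb R$ by

$$h_k(y,w,z)=\max\big\{c_k(w)-\theta\sigma_kz,\ \ h_{k-1}(y)+(1-\theta)\sigma_kz\big\}.\tag{5}$$

Thus $h_k(p)=\max_{a\in A_k}\langle a,p\rangle$ for a set $A_k$ of $2k+2$ slopes. We have $A_0=\{\pm1+\beta_0\}$. For $k\ge1$, the set $A_k$ consists of the *clock slopes* $(0,\pm1+\beta_k,-\theta\sigma_k)$ and the *inner slopes* $(a,0,(1-\theta)\sigma_k)$ with $a\in A_{k-1}$.

The idea is as follows. Under unit steps, $w$ jumps back and forth across zero while its fractional part drifts slowly. The smaller of the two alternating clock values therefore moves between about $0$ and $1/2$ forever. Since $z$ stays bounded, the inner branch must be selected about a $\theta$ fraction of the time, and at those times $y$ performs subgradient descent on $h_{k-1}$. The inner branch must be selected even when $h_{k-1}(y)$ is nearly zero. This forces $\sigma_kz$ up to about the smaller clock value. When that value is near $1/2$, the whole inner trajectory is lifted by nearly $1/2$, including its own peaks.

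A *path for $h_k$ with $n$ steps* is a sequence $p_0,\dots,p_n$ together with slopes $a_t\in A_k$ such that

$$\langle a_t,p_t\rangle=h_k(p_t),\qquad p_{t+1}=p_t-a_t+e_t,\qquad\sum_{t<n}\|e_t\|\le\theta.$$

The path is *confined* if all its points have norm at most $3K_k$.

**Lemma 3 (Growth and confinement).** *Every $a\in A_k$ has $\|a\|^2\le1+\theta$, and*

$$\|p\|\le K_kh_k(p)\qquad\text{for all }p.\tag{6}$$

*Every path for $h_k$ satisfies $\|p_t\|\le3K_k$ whenever $t\ge2K_k\|p_0\|$.*

The proof is in Appendix A. The next proposition is the main step. Its first assertion, about small values, is what allows the second to pass from $k-1$ to $k$.

**Proposition 4 (Low and high values).** *Let $\gamma=1/2-8\theta$. Every confined path for $h_k$ with $T_k$ steps has the following properties.*

1. *Some $t<T_k$ satisfies $h_k(p_t)\le3\theta$.*
2. *For each integer $0\le j\le k+2$, at least $\theta^{5j}T_k$ indices $t<T_k$ satisfy $h_k(p_t)\ge j\gamma$.*

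*Proof.* We use induction on $k$. The case $j=0$ follows from $h_k\ge0$. Put $W=\theta^{-6k-3}$, so that

$$\beta_kW=\theta,\qquad T_k=2W/\theta,\qquad W/4>3K_k+1.$$

Split the path into $2/\theta$ *blocks* of $W$ steps. Call each step a clock step or an inner step according to its slope. For $k=0$, all steps are clock steps and we write $p_t=w_t$. For $k\ge1$, write $p_t=(y_t,w_t,z_t)$ and $u_t=\sigma_kz_t$.

*Step 1: both branches are used.* Let $k\ge1$. Apart from errors, a clock step raises $u_t$ by $\theta\sigma_k^2$, and an inner step lowers it by $(1-\theta)\sigma_k^2$. Confinement gives $|u_t|\le6/\theta$. If $n\ge W/2$ consecutive steps include $n'$ inner steps, it follows that

$$|\theta n-n'|\le\frac{12/\theta+\theta}{\sigma_k^2}\le13\theta^2W\le\frac{\theta n}{2}.$$

Each half of a block therefore has at least $\theta W/4$ inner steps and at least $W/4$ clock steps. The count of clock steps also holds for $k=0$.

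*Step 2: the clock visits every phase.* Let $\nu_t$ be the number of clock steps before time $t$, and put $\varphi_t=w_0-\beta_k\nu_t$. Modulo integers and errors, a clock step subtracts $\beta_k$ from $w_t$ and an inner step leaves it unchanged. Hence $w_t-\varphi_t$ is within $\theta$ of an integer.

The sequence $\varphi_t$ is nonincreasing. It drops by at most $\theta$ in each block and by at least $\beta_kT_k/2=1$ in total. Consequently there are a *low block* and a *high block* throughout which, respectively,

$$\operatorname{dist}(w_t,\mathbb Z)\le2\theta\qquad\text{and}\qquad\operatorname{dist}(w_t,\tfrac12+\mathbb Z)\le2\theta.\tag{7}$$

In the low block, let $m_t$ be the integer nearest to $w_t$. Then $|m_t|\le3K_k$. An inner step preserves $m_t$, and a clock step with $m_t\ne0$ moves it one unit toward zero. Among the first $3K_k+1$ clock steps in the second half of this block, there is therefore a step $t_0$ with

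$$|w_{t_0}|\le2\theta.\tag{8}$$

*Step 3: the base case.* For $k=0$, (8) gives $h_0(w_{t_0})\le3\theta$. The next index lies in the same block and satisfies $|w_{t_0+1}|\ge1-4\theta$. Thus $h_0(w_{t_0+1})\ge1-5\theta\ge2\gamma$. One such index suffices for $j=1,2$, because $\theta^5T_0<1$. From now on let $k\ge1$.

*Step 4: the clock bounds $u_t$ from below.* Fix a block, and let $\underline c$ be the minimum of $c_k(w_t)$ on it. We claim that

$$u_t\ge\underline c-4\theta\qquad\text{at every step }t\text{ in the second half of the block.}\tag{9}$$

List the points $y_t$ at the inner steps of the block, followed by the point just after the last inner step. This list is a path for $h_{k-1}$. Indeed, an active inner slope of $h_k$ comes from an active slope of $h_{k-1}$, and clock steps change $y_t$ only through the errors.

The inner path starts with norm at most $3K_k$. By Lemma 3, it is confined after $6K_{k-1}K_k=24\theta^4W$ steps. Divide the subsequent inner steps into consecutive *groups* of $T_{k-1}=2\theta^5W$ steps, ignoring an incomplete last group. The induction hypothesis applies to every group. By Step 1, the first half of the block contains a whole group. The groups lying entirely in the second half contain at least

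$$\theta W/4-2T_{k-1}\ge\theta W/8\tag{10}$$

inner steps in total.

Let $t$ be a step in the second half. The last group completed before $t$ contains an inner step $r$ with $h_{k-1}(y_r)\le3\theta$. The inner branch of (5) is active at $r$, so

$$u_r\ge c_k(w_r)-h_{k-1}(y_r)\ge\underline c-3\theta.$$

At most $2T_{k-1}$ inner steps lie in $[r,t)$. Apart from errors, no other step lowers $u$. Therefore

$$u_t\ge u_r-2T_{k-1}\sigma_k^2-\sigma_k\theta\ge u_r-4\theta^2-\theta^4\ge u_r-\theta,$$

which proves (9).

*Step 5: a low value.* In the low block, $\underline c\ge0$. At the clock step $t_0$, (8) and (9) give

$$h_k(p_{t_0})=c_k(w_{t_0})-\theta u_{t_0}\le2\theta(1+\beta_k)+4\theta^2\le3\theta.$$

*Step 6: high values.* In the high block, (7) gives $\underline c\ge(1-\beta_k)(1/2-2\theta)\ge1/2-3\theta$. By (9), every inner step in its second half satisfies

$$h_k(p_t)\ge h_{k-1}(y_t)+(1-\theta)(1/2-7\theta)\ge h_{k-1}(y_t)+\gamma.$$

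Let $1\le j\le k+2$. In each group, a fraction at least $\theta^{5(j-1)}$ of the steps have $h_{k-1}(y_t)\ge(j-1)\gamma$. By (10), the number of indices with $h_k(p_t)\ge j\gamma$ is at least

$$\theta^{5(j-1)}\,\frac{\theta W}{8}=\theta^{5(j-1)}\,\frac{\theta^2T_k}{16}\ge\theta^{5j}T_k.\qquad\square$$

### From paths to runs

*Proof of Theorems 1 and 2.* Write $d=2k+1$, $h=h_k$, $K=K_k$, and $A_k=\{v_0,\dots,v_d\}$. Set

$$J=k+2=\frac{d+3}{2},\qquad N=3JT_k,\qquad Q=\theta^{-8},\qquad b_i=\frac{v_i}{1+\theta},\qquad\delta=2Q^{-d}.$$

Then $\|b_i\|<1$, $JK\le N\le Q^d$, and

$$15NK\delta=360(k+2)\theta^{7k+3}\le\theta.\tag{11}$$

Theorem 1 is the case of Theorem 2 with $\phi_i=\langle b_i,\cdot\rangle$, $x^*=0$, and $R=\infty$. We prove Theorem 2.

Translate so that $x^*=0$ and $\phi_i(0)=0$. Multiply the pieces and the oracle errors by $1+\theta$, and divide the steps by $1+\theta$. The trajectory is unchanged. The oracle errors now have norm at most $\delta$, and each function $\phi_i-\langle v_i,\cdot\rangle$ is $\delta$-Lipschitz on the ball $B=\{x:\|x\|\le R\}$. By (6) and (11),

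$$f(x)\ge h(x)-\delta\|x\|\ge\frac{\|x\|}{2K}\qquad\text{on }B.$$

Convexity extends the bound $f(x)\ge\|x\|/(2K)$ to all of $\mathbb R^d$. The origin is therefore the unique minimizer.

We next change variables so that the active pieces are exactly those of $h$. Let $M$ be the $d\times d$ matrix with rows $v_i-v_0$, $1\le i\le d$. Applying (6) to $x$ and $-x$ shows that the largest and smallest of the numbers $\langle v_i,x\rangle$ differ by at least $2\|x\|/K$. Hence

$$\|x\|\le K\|Mx\|_\infty,\tag{12}$$

and $M$ is invertible. Define

$$\Phi(x)=M^{-1}\big(\phi_i(x)-\phi_0(x)\big)_{i=1}^d.$$

An index is active for $f$ at $x$ exactly when it is active for $h$ at $\Phi(x)$. By (12), the map $\Phi-\mathrm{id}$ is $2K\delta$-Lipschitz on $B$, and it vanishes at zero. Since $h$ is $2$-Lipschitz,

$$|f(x)-h(\Phi(x))|\le(\delta+4K\delta)\|x\|\le5K\delta\|x\|\qquad\text{on }B.\tag{13}$$

Let the window start at $s$, and let $\eta$ be its rescaled first step. We show that at least $\theta^{5j}N/3$ of its indices satisfy

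$$f(x_t)\ge(1-18\theta)\,j\eta/2.\tag{14}$$

This is immediate if $f(x_t)\ge J\eta/2$ throughout the first third of the window. Otherwise some $s'$ in the first third has $\|x_{s'}\|\le JK\eta$.

In the window, an unprojected update from a point of $B$ has length at most $2\eta$. Induction gives

$$\|x_t\|\le\{JK+2(t-s')\}\eta\le3N\eta\le R\qquad(s'\le t\le s+N),$$

so the projection is inactive on this range. Flatness and the bounds on gradients and oracle errors give

$$\|(x_{t+1}-x_t)/\eta+v_{i_t}\|\le4\delta.$$

The points $p_t=\Phi(x_t)/\eta$ therefore satisfy

$$\|p_{t+1}-p_t+v_{i_t}\|\le4\delta+4K\delta\le5K\delta.$$

By (11), $p_{s'},\dots,p_{s+N}$ is a path for $h$.

This path starts with norm at most $2JK$. By Lemma 3 it is confined after $4JK^2\le JT_k$ steps, and hence throughout the last third of the window. That third consists of $J$ paths with $T_k$ steps each. Proposition 4 supplies at least $\theta^{5j}N/3$ indices with $h(p_t)\ge j\gamma$. By (11) and (13), these indices satisfy $f(x_t)/\eta\ge j\gamma-\theta$, which implies (14).

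Undoing the rescaling costs a factor $(1+\theta)^2$. Replacing $\eta_s$ by $\eta_t$ costs at most another factor $1+\theta$. Finally,

$$\frac{1-18\theta}{(1+\theta)^3}\ge1-21\theta\ge1-\varepsilon\qquad\text{and}\qquad\frac{\theta^{5j}}3\ge Q^{-j}.\qquad\square$$

Theorem 2 covers an open set of unconstrained max-affine problems. Take any slopes $b_i'$ with $\|b_i'-b_i\|<Q^{-d}$ and any intercepts. By (11) and (12), the differences $b_i'-b_0'$ are linearly independent. All $d+1$ pieces therefore agree at some point, and (4) holds with $R=\infty$.

## 4 Convex Anytime Lower Bounds

To apply the theorems to an infinite run, it remains to find flat windows.

**Corollary 5 (General schedules).** *Let $f$ and $\mathcal X$ satisfy the hypotheses of Theorem 2, and suppose that $R=\infty$ or $\eta_t\to0$. Every run satisfies (1) in each of the following cases.*

1. *$\eta_{t+1}/\eta_t\to1$. Here (3) holds in every sufficiently late window of length $N$. The horizons counted in (3) have lower density at least $Q^{-j}$, and their gaps are eventually at most $Q^d$.*
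2. *The steps are nonincreasing and $\sum_t\eta_t=\infty$.*
3. *$\eta_t=\zeta_t\bar\eta_t$, where $\bar\eta_t$ is deterministic, $\bar\eta_{t+1}/\bar\eta_t\to1$, and the $\zeta_t$ are positive, independent, and identically distributed. Here the conclusion holds almost surely.*

*Proof.* It suffices to find infinitely many $Q^{-d}$-flat windows of length $N$. In the first case, every sufficiently late window is flat.

In the second case, suppose only finitely many are flat. Monotonicity then gives $\eta_{s+N}<(1-Q^{-d})\eta_s$ for all large $s$. The steps would be summable.

In the third case, some interval $[\zeta,(1+Q^{-d}/2)\zeta]$ with $\zeta>0$ has positive probability. Almost surely, infinitely many disjoint windows have all their multipliers in this interval. All sufficiently late such windows are flat. □

The first two conditions concern the realized steps, so they allow adaptive rules. For example, on the objective of Theorem 1 the second includes the AdaGrad-Norm steps $\eta_t=\alpha(\sum_{i\le t}\|g_i\|^2)^{-1/2}$.

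**Corollary 6 (The standard convex schedule).** *Let $d$, $\varepsilon$, $Q$, and $f$ be as in Theorem 1. Let $F=Lf$, and let $\mathcal X$ be the ball of diameter $D$ centered at the origin. For any $\alpha>0$, take any run on $F$ with $\eta_t=\alpha D/(L\sqrt t)$. For every integer $s\ge(1+6\alpha)^2Q^{2d}$, some $n\in[s,s+Q^d)$ satisfies*

$$F(x_n)-F^*\ge(1-\varepsilon)\,\frac{\alpha(d+3)}{4}\,\frac{DL}{\sqrt n}.\tag{15}$$

*Proof.* The run is also a run on $f$ with steps $\alpha D/\sqrt t$. The window of length $N$ starting at $s$ is $Q^{-d}$-flat, because $1-\sqrt{s/t}\le N/s\le Q^{-d}$ on it. Its first step is at most $D/(6N)$. Apply Theorem 2 with $R=D/2$. □

Dewasurendra (2026, Corollary 3) proves the upper bound $(\alpha^{-1}+\alpha+4\alpha d)DL/\sqrt n$ for all $n\ge4$. At $\alpha=1$, (15) matches it within a factor $16/(1-\varepsilon)$. At the dimension-tuned value $\alpha=(4d+1)^{-1/2}$, the same objective matches it within a factor $32/(1-\varepsilon)$.

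## 5 Strongly Convex Anytime Lower Bounds

A quadratic term has negligible gradient near its center. The stability theorem therefore applies to a regularized version of the construction.

**Theorem 7 (Standard strongly convex schedules).** *Let $d$ be odd, $\varepsilon\in(0,1)$, and $L,\mu>0$. There are a ball $\mathcal X\subset\mathbb R^d$ and a $\mu$-strongly convex maximum $F$ of $d+1$ quadratics, with subgradients bounded by $L$ on $\mathcal X$, such that the following holds. For every run, the relevant inequality below is satisfied on an infinite set of horizons with bounded gaps.*

1. *If $\eta_t=1/(\mu t)$, then*
$$F(x_n)-F^*\ge(1-\varepsilon)\frac{(d+3)L^2}{4\mu n}.$$
2. *If $\eta_t=2/\{\mu(t+1)\}$, then*
$$F(x_n)-F^*\ge(1-\varepsilon)\frac{(d+3)L^2}{2\mu(n+1)}.$$

*Proof.* Put $\varepsilon'=\varepsilon/3$ and $L'=(1-\varepsilon')L$. Take $f$ from Theorem 1 with parameter $\varepsilon'$, and define

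$$F(x)=L'f(x)+\frac\mu2\|x\|^2,\qquad\mathcal X=\{x:\|x\|\le\varepsilon'L/\mu\}.$$

Subgradients on $\mathcal X$ have norm at most $L'+\varepsilon'L=L$. The pieces of $F/L'$ agree at zero and have gradients $b_i+\mu x/L'$, so (4) holds for some $R>0$.

A run on $F$ is a run on $F/L'$ with steps $L'\eta_t$. Both schedules tend to zero and have consecutive ratios tending to one. By the first case of Corollary 5,

$$F(x_n)-F^*\ge(1-\varepsilon')^3\,\frac{d+3}{4}\,L^2\eta_n$$

on an infinite set with bounded gaps. Finally, $(1-\varepsilon')^3\ge1-\varepsilon$. □

The corresponding upper bounds are $(6d+3)L^2/(\mu n)$ and $(8d+4)L^2/(\mu n)$ for $n\ge6$ (Dewasurendra, 2026, Theorem 6).

## 6 Discussion

Table 1 compares the coefficients as $n\to\infty$ in a fixed odd dimension. The earlier lower bounds allow the instance to depend on the horizon. Each entry in the last column holds, up to the factor $1-\varepsilon$, infinitely often along every run on one fixed problem.

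Table 1: Dimension dependence of the last-iterate error.

| Steps | Unit | Known upper bound | Earlier lower bound | This paper |
|---|---|---|---|---|
| constant $\eta$ | $\eta L^2$ | $d+1/2$ | $(d-1)/8$ | $(d+3)/4$ |
| $D/(L\sqrt t)$ | $DL/\sqrt n$ | $4d+2$ | $\Omega(\log d)$ | $(d+3)/4$ |
| $1/(\mu t)$ | $L^2/(\mu n)$ | $6d+3$ | $\Omega(\log d)$ | $(d+3)/4$ |
| $2/\{\mu(t+1)\}$ | $L^2/(\mu n)$ | $8d+4$ | $\Omega(\log d)$ | $(d+3)/2$ |

**Relation to the constant-step construction.** Pairs of nearly opposite slopes acting on geometrically separated time scales come from Beretta et al. (2026). In their example, each pair is used during one stage of a prescribed trajectory and contributes $1/4$. The coupling (5) instead keeps every pair running indefinitely. The induction then needs no information about the initial phases, and each pair contributes nearly $1/2$.

**The rank conversion.** Dewasurendra (2026, Theorem 1) bounds the excess of the last value over the best suffix value by $2rL\rho$, where $r$ is the rank of the suffix and $\rho$ is its largest step length. Apply Theorem 1 above with constant steps and $x_1=0$. It shows that, over trajectories of rank at most an odd number $r$, the coefficient $2r$ cannot be replaced by anything below $(r+3)/4$.

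**Why the windows are long.** Exponential length is necessary in Theorem 1. With a constant step, every run on a one-Lipschitz convex problem has infinitely many windows of length $N$ on which the error stays at most $(2+\frac12\log N)\eta$. Appendix B gives the short argument.

**Limits.** The best leading constant remains open. For constant steps, the coefficient of $d$ lies between $1/4$ and $1$. The perturbations allowed by Theorem 2 are exponentially small in $d$, and we have not optimized $Q$. Schedules without flat windows, such as one that alternates between two very different step sizes, are not covered.

## 7 Conclusion

The linear dimension factor in anytime last-iterate bounds can describe the permanent behavior of a single problem. With an oracle that returns active gradients, no choice of initial point and no nonincreasing nonsummable schedule avoids errors of order $d\eta_n$ on our objective. Each pair of coordinates supplies a slow clock that repeatedly lifts all faster oscillations by nearly half a step. It remains open whether a suitably irregular predetermined schedule of order $t^{-1/2}$ can give a dimension-free asymptotic constant from almost every initial point.

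## A Growth and Confinement

We prove Lemma 3. Each slope has one nonzero clock coordinate, of magnitude at most $1+\theta^4$. Its $z$-coordinate at level $i$ has magnitude at most $\sigma_i$. Hence

$$\|a\|^2\le(1+\theta^4)^2+\sum_{i\ge1}\theta^{6i}\le1+\theta.$$

Inequality (6) holds for $k=0$ because $h_0(w)\ge|w|/2$. Assume it for $k-1$, and put $H=h_k(y,w,z)$. Both $c_k$ and $h_{k-1}$ are nonnegative, so (5) gives $|z|\le H/(\theta\sigma_k)$. Averaging the two branches with weights $1-\theta$ and $\theta$ gives

$$H\ge(1-\theta)c_k(w)+\theta h_{k-1}(y).$$

Thus $|w|\le2H$ and $\|y\|\le K_{k-1}H/\theta$. Adding the three bounds yields

$$\|(y,w,z)\|\le\big(2\theta^{-3k+1}+2+\theta^{-3k-1}\big)H\le K_kH.$$

For confinement, write $K=K_k$, let $a$ be active at $p$, and put $r=\|p\|$. By (6),

$$\|p-a\|^2\le r^2-2r/K+2.$$

The right side is at most $\{r-1/(2K)\}^2$ when $r\ge2K$, and at most $(2K+1)^2$ otherwise. Induction along a path gives

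$$\|p_t\|\le\max\Big\{\|p_0\|-\frac{t}{2K},\ 2K+1\Big\}+\sum_{i<t}\|e_i\|.$$

For $t\ge2K\|p_0\|$, this is at most $2K+1+\theta\le3K$. □

## B The Window Length

This appendix applies the suffix-averaging argument of Shamir and Zhang (2013). Let $f$ be convex and one-Lipschitz on $\mathbb R^d$, suppose it attains its minimum on $\mathcal X$, and let the step be a constant $\eta$. Summing the usual squared-distance inequality gives, for $x\in\mathcal X$,

$$\sum_{t=r}^n\{f(x_t)-f(x)\}\le\frac{\|x_r-x\|^2}{2\eta}+\frac{(n-r+1)\eta}{2}.\tag{16}$$

Taking $x$ to be a minimizer shows that $f(x_s)-f^*\le\eta$ for infinitely many $s$. Fix such an $s$ and an index $s\le n<s+N$.

Let $S_r$ be the average of $f(x_r),\dots,f(x_n)$. Taking $x=x_r$ in (16) gives $S_r\le f(x_r)+\eta/2$. For $r<n$, it follows that

$$(n-r)(S_{r+1}-S_r)=S_r-f(x_r)\le\eta/2.$$

Since $S_n=f(x_n)$,

$$f(x_n)-f^*\le\eta+\frac\eta2+\frac\eta2\sum_{i=1}^{n-s}\frac1i\le\Big(2+\frac12\log N\Big)\eta.$$

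Any window length for which the last conclusion of Theorem 1 holds must therefore satisfy

$$N\ge\exp\{(1-\varepsilon)(d+3)/2-4\}.$$

## C Scope and Earlier Work

- Dewasurendra (2026) proves the three decreasing-step upper bounds in Table 1. The linear lower bound in that paper uses a staircase schedule and a subgradient selection that depends on the horizon.
- Beretta et al. (2026, Theorems 3 and 8) prove the constant-step bounds. Their lower bound is stated as $(d-2)/8$, and their construction gives $(d-1)/8$ in odd dimension.
- Liu and Lu (2021) prove lower bounds logarithmic in $d$ for the standard schedules.
- Kornowski and Shamir (2026) and de Feo (2026) determine the optimal dimension-free anytime rates over all predetermined schedules, namely $\sqrt{\log n/n}$ and, under strong convexity, $\log n/n$. Their instances depend on the schedule and the horizon. The construction of de Feo gives the logarithmic entry in the last row of Table 1.
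- Harvey et al. (2019) observe that their examples can be combined into one objective that is bad at infinitely many horizons. That objective is infinite-dimensional and is run from a designated start.
- Bounded iterates force the selected slopes to balance on average. This fact, used in Step 1 of Proposition 4, is familiar from herding (Welling, 2009) and from oscillation compensation (Bolte et al., 2020). The confinement estimate is an elementary relative of the perceptron boundedness theorem (Block and Levin, 1970).

We know of no earlier fixed objective in $\mathbb R^d$ shown to force errors of order $d\eta_n$ infinitely often from every initial point.
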